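\documentclass{article}

\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{Validating Conformal E-Test Statistics Using the Centre of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) with e-test statistics rests on the fact that the
last of $n+1$ exchangeable non-negative scores, divided by their average, has
expectation one. Earlier proofs compare all $n+1$ such ratios or pass to
conditional expectations. This article derives the fact from a single
observation: moving the last score to the front shifts the
\textit{centre of mass} of the scores by exactly one minus the ratio.
\end{abstract}

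\section{Introduction}

For background on CP with e-test statistics, see \cite{Vovk, GBJ}. We need only
one definition. A random vector $L=(L_1,\ldots,L_{n+1})$ is
\textit{exchangeable} if $L_\sigma=(L_{\sigma(1)},\ldots,L_{\sigma(n+1)})$ has
the same law as $L$ for every permutation $\sigma$. Equivalently,
\begin{equation}\label{exch}
  \mathbf{E}\,g(L)=\mathbf{E}\,g(L_\sigma)
\end{equation}
for every $\sigma$ and every bounded measurable real function $g$.

Balinsky and Balinsky \cite[Theorem~1]{BB} showed that, for exchangeable
non-negative scores, the ratio $F$ of the last score to the average has mean
one, and they built their \textit{BB-predictor} on the resulting tail bound.
The ratio is also known as the \textit{soft-rank e-value}
\cite[Section~1.7]{RW}, and Vovk \cite{Vovk} traces predictors of this kind
back to the 1990s.

The proofs known to us follow one of two routes, both short. The first builds
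a ratio $F_i$ for every index, shows that these $n+1$ variables have a common
mean, evaluates their sum, and solves for that mean. This is the proof in
\cite{BB}; for a recent compact version, see \cite[proof of Theorem~2]{ZS}.
The second conditions on the unordered scores and uses the fact that their
order is then uniformly distributed; see \cite[Section~3]{Vovk} and, for
compact groups, \cite[Section~3.2]{Koning}.

The proof in the next section uses (\ref{exch}) once, for one function and one
permutation. Its underlying device is classical: a function has mean zero if
it is a \textit{coboundary} $g-g\circ T$, with $g$ bounded and $T$
measure-preserving. The effect of a cyclic shift on $\sum_j jx_j$ is likewise
familiar from combinatorics. Our contribution is only to apply these ideas to
$F$, which we have not seen done before.

\section{Main Result}

The ratio $F$ is $0/0$ when all scores vanish, a case not discussed in
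\cite{BB}. Following \cite{Vovk}, we set $F=1$ there. The zero vector is
exchangeable, so no other value is compatible with $\mathbf{E}(F)=1$.

\begin{theorem}[{\cite[Theorem~1]{BB}}]\label{main}
Let $L=(L_1,\ldots,L_{n+1})$ be exchangeable with non-negative entries, and let
\[
  S=L_1+\ldots+L_{n+1},\qquad F=\frac{(n+1)L_{n+1}}{S}.
\]
Then $\mathbf{E}(F)=1$, and $P\{F\geq 1/\alpha\}\leq\alpha$ for every
$\alpha>0$.
\end{theorem}

\begin{proof}
Consider the centre of mass of the scores before and after the last one is
moved to the front:
\[
  C=\frac{L_1+2L_2+\ldots+(n+1)L_{n+1}}{S},\qquad
  C'=\frac{L_{n+1}+2L_1+\ldots+(n+1)L_n}{S},
\]
with $C=C'=0$ if $S=0$. Subtracting gives
\begin{equation}\label{key}
  C'-C=1-F.
\end{equation}
Both centres lie in $[0,n+1]$, and by exchangeability they have the same mean.
Hence $\mathbf{E}(F)=1$. Taking expectations in
$\mathbf{1}\{F\geq1/\alpha\}\leq\alpha F$ (Markov's inequality) gives the tail
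bound.
\end{proof}

Identity (\ref{key}) can also be seen without algebra. Place the mass $L_j$ at
the point $j$, and slide all the masses one step to the right. The centre
advances by $1$. Now carry the last mass $n+1$ steps back, to the point $1$.
It is a fraction $L_{n+1}/S$ of the total, so the centre retreats by $F$.

To recover the BB-predictor, note that when $S>0$ the inequality
$F\geq1/\alpha$ says
\[
  \bigl(\alpha(n+1)-1\bigr)L_{n+1}\geq L_1+\ldots+L_n .
\]
Dividing by the coefficient on the left, when it is positive, gives the
following.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, for every $\alpha>1/(n+1)$,
\[
  P\left\{S>0\ \text{ and }\
  L_{n+1}\geq\frac{L_1+\ldots+L_n}{\alpha(n+1)-1}\right\}\leq\alpha .
\]
\end{corollary}

This threshold is that of the BB-predictor in \cite{BB}. The two restrictions
are not stated there, but both are needed. If all scores equal $1$ and
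$\alpha<1/(n+1)$, or if all scores equal $0$, then $L_{n+1}$ reaches the
threshold with probability one.

\section{Examples and Results}

\subsection{Three scores}

Let us follow the scores $(1,2,5)$ through three successive moves. Here $S=8$
and $F=3L_3/8$.
\[
\begin{array}{c|c|c|c|c}
  \text{before} & \text{after} & C & C' & F=1+C-C'\\ \hline
  (1,2,5) & (5,1,2) & 20/8 & 13/8 & 15/8\\
  (5,1,2) & (2,5,1) & 13/8 & 15/8 & 6/8\\
  (2,5,1) & (1,2,5) & 15/8 & 20/8 & 3/8
\end{array}
\]
The centre of mass ends where it began, so the values of $F$ average to $1$.

\subsection{Comparison with the earlier proofs}

Let $n\geq1$. The first route needs the $n$ equalities
$\mathbf{E}(F_i)=\mathbf{E}(F_{n+1})$, that is, $n$ instances of (\ref{exch}),
followed by a summation. The second needs a conditional distribution, and
identifying it takes (\ref{exch}) for a whole class of functions. The proof
above needs the single instance $\mathbf{E}(C)=\mathbf{E}(C')$, which by
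(\ref{key}) is already the assertion $\mathbf{E}(F)=1$. Two examples show that
its use of symmetry cannot be reduced.
\begin{itemize}
\item \textit{One instance is necessary.} The constant vector
$L=(0,\ldots,0,1)$ satisfies every hypothesis except exchangeability, and it
has $F=n+1$.
\item \textit{A single permutation suffices only if it is a full cycle.}
Suppose the cycle of $\sigma$ containing $n+1$ has length $k\leq n$. Let
$L_j=1$ on this cycle and $L_j=0$ elsewhere. Then $L_\sigma=L$, so
(\ref{exch}) holds for this $\sigma$ and every $g$, but $F=(n+1)/k>1$.
\end{itemize}

The proof also shows that Theorem~\ref{main} holds whenever the law of $L$ is
invariant under the cyclic shift. We claim no novelty for this extension:
the first route gives it too, and cyclic exchangeability is already used in
predictive inference \cite{JBPX}.

\section{Conclusion}

We have proved the theorem behind the BB-predictor in full, allowing ties, zero
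scores and scores with infinite mean. The proof consists of one subtraction,
one equality of expectations, and the usual Markov step.

The earlier proofs also take only a few lines, so the gain is modest, and it
lies in the ingredients rather than in printed length. Neither the family of
$n+1$ ratios nor any conditioning is needed, and the number of instances of
exchangeability used falls to one, the least possible.

\end{document}
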